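# A Short Proof of Asymptotic Normality for the Extended Pareto Tail Index Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beirlant, Joossens and Segers (2005) estimated the index of a heavy tail by fitting an extension of the generalized Pareto distribution. Their main theorem assumes a second-order condition with negative parameter and a threshold at which the departure from the Pareto model is at most of the order of the standard error. It gives a centered normal limit, whether the second-order parameter is known or consistently estimated. We prove it by writing the estimation error exactly as a weighted integral of a centered empirical tail function. A binomial variance bound then disposes of both the nonlinearity and the estimated parameter, leaving one application of the univariate central limit theorem. We correct a misprint in the estimator and, when the second-order limit is zero, adopt the usual convention that the rate function is regularly varying with the second-order parameter as its index. Examples show that the theorem is false for the misprinted formula, and for unrestricted rate functions in the zero-limit case.

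*AMS subject classifications:* 62G20; 62G32.

*Key Words:* bias reduction; coupling; extended Pareto distribution; Hill estimator; second-order regular variation.

## 1 INTRODUCTION

An assessment of large financial or insurance losses usually starts from an estimate of the tail index $\gamma>0$. The estimator of Hill (1975) treats the relative excesses over a high threshold as a Pareto sample, and it becomes biased when the threshold is lowered. Feuerverger and Hall (1999), Beirlant *et al.* (1999) and Gomes and Martins (2002) removed the leading bias term by working with log-spacings. Beirlant, Joossens and Segers (2005), henceforth BJS, did so by fitting an extended generalized Pareto distribution (EGPD) to the excesses themselves. Their Theorem 3.1 states that the resulting estimator is asymptotically normal with mean zero.

The proof in BJS has three parts. A trivariate limit theorem is stated with reference to the methods of Dekkers *et al.* (1989) and de Haan and Peng (1998). The delta method is then applied to a rational function of three variables, with the algebra omitted. Finally, for an estimated second-order parameter, the reader is sent to an argument of Gomes and Martins (2002).

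A detailed proof, for a simplified estimator, appears in Beirlant *et al.* (2009). It rests on a functional central limit theorem for the empirical moments of the excesses, viewed as a process in the exponent. Beirlant *et al.* (2018) outline an extension to other models. More recently, Zhou (2026) analyzed the simplified estimator by coupling, under an expansion of the density and for fixed working values of the second-order parameter.

The aim of this paper is a complete proof with less machinery. We observe that the estimation error equals $\int w_n\Delta_n$, where $\Delta_n$ is the difference between the empirical tail function of the log-excesses and an exponential tail function, and $w_n$ is an explicit random weight. The $L^1$ norm of $\Delta_n$ already has the order of the standard error. We therefore need only the limit of $w_n$, and no rate of convergence. Joint limit laws, the delta method and tightness arguments all become unnecessary.

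The remaining ingredients are familiar. For the Hill estimator as an integral of an empirical tail function, see de Haan and Ferreira (2006). The $L^1$ bound is the elementary estimate for the empirical Wasserstein distance (del Barrio *et al.*, 1999; Bobkov and Ledoux, 2019). Averages of a fixed function of the excesses were studied by Segers (2001). Closest in spirit is the work of Bobbia *et al.* (2019), who use coupling and Wasserstein distances in place of tail empirical processes. Our Lemma A.1 is also known in substance: compare their Theorem 3.7, Lemma 2.4 of Beirlant *et al.* (2009), and the coupling in Zhou (2026). We prove it directly from the assumption in BJS.

Section 2 describes that assumption. Section 3 gives the estimator and the theorem. The proof occupies Appendices A.1 and A.2. Appendices A.3 and A.4, on which the proof does not depend, justify the two adjustments to the statement mentioned in the abstract.

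## 2 THE SECOND-ORDER MODEL

Let $F$ be a distribution function whose tail function $\bar F=1-F$ is everywhere positive, and put $U(y)=\inf\{x:F(x)\ge 1-1/y\}$ for $y>1$. Continuity of $F$ is not required. Condition (2.4) of BJS is that, for every $x\ge1$,

$$
\frac{\bar F(ux)/\bar F(u)-x^{-1/\gamma}}{A(u)}\to c\,x^{-1/\gamma}\,\frac{x^\rho-1}{\rho}\qquad\text{as }u\to\infty, \tag{2.1}
$$

with constants $\gamma>0$, $\rho<0$ and $c\in\mathbb R$, and with $0<A(u)\to0$.

If $c\neq0$, we assume nothing more. In this case (2.1) implies

$$
A(ux)/A(u)\to x^\rho\qquad\text{for all }x>0, \tag{2.2}
$$

as shown in Appendix A.1. If $c=0$, then $\rho$ disappears from (2.1), and we follow the usual convention that $A$ is regularly varying with index $\rho$, that is, measurable and subject to (2.2). Some such convention is necessary: for $c=0$, the theorem can fail even with a monotone $A$ (Appendix A.4).

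Condition (2.1) suggests modelling relative excesses by the EGPD, which has tail function $\{x(1+\delta-\delta x^\rho)\}^{-1/\gamma}$ for $x\ge1$. The parameter $\delta$ measures the departure from the Pareto distribution.

## 3 ESTIMATOR AND LIMIT THEOREM

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of a random sample from $F$. For $1\le k<n$, define

$$
E_j=\frac{X_{n-j+1,n}}{X_{n-k,n}},\qquad H=\frac1k\sum_{j=1}^k\log E_j,\qquad \overline E(r)=\frac1k\sum_{j=1}^kE_j^{\,r},
$$

so that $H$ is the Hill estimator. For a value $r<0$ of the second-order parameter, the linearized EGPD score equations of BJS yield

$$
\hat\gamma^{EP}_{k,n}(r)=H+\{1-\overline E(r)\}\,\frac{S(r)}{D(r)}, \tag{3.1}
$$

where

$$
\begin{aligned}
S(r)&=(1-rH)\overline E(r)-1,\\
D(r)&=\{2+r-r\overline E(r)-2rH\}\overline E(r)-\{1-Hr(2+r)\}\overline E(2r)-1.
\end{aligned} \tag{3.2}
$$

The estimator may be given any value if $X_{n-k,n}\le0$, $r\ge0$ or $D(r)=0$. In the setting of the theorem these events have probability tending to zero, and we ignore them.

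**Theorem 3.1** (BJS). *Let $F$ satisfy (2.1), with $A$ regularly varying of index $\rho$ if $c=0$. Suppose that $k=k_n\to\infty$, $k/n\to0$ and $\sqrt k\,A(U(n/k))\to\lambda\in[0,\infty)$. Then, for every sequence of random variables $\hat\rho_n\to_p\rho$, and in particular for $\hat\rho_n=\rho$,*

$$
\sqrt k\,\bigl(\hat\gamma^{EP}_{k,n}(\hat\rho_n)-\gamma\bigr)\to_d N\Bigl(0,\frac{(1-\rho\gamma)^2}{\rho^2}\Bigr).
$$

The sequence $\hat\rho_n$ may depend on the sample in any way and may converge arbitrarily slowly. The theorem is proved in Appendices A.1 and A.2.

*Remark 3.1.* The route taken by BJS requires three asymptotic means, six variances and covariances, a gradient, and an additional argument for $\hat\rho_n$. That of Beirlant *et al.* (2009) requires weak convergence in a function space, together with the mean and covariance functions of the limit process. Here we compute one asymptotic mean and one asymptotic variance, and known and estimated $\rho$ are treated by the same argument.

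*Remark 3.2.* Equation (3.3) of BJS has $2Hr(2+r)$ where (3.2) has $Hr(2+r)$, while the formula in their Appendix A.2 has $Hr(1+r)$. Their derivation of the estimator gives (3.2). We check this in Appendix A.3, where we also show that the theorem fails for their equation (3.3) as printed.

*Remark 3.3.* The proof applies to every estimator $H+K_nS(r)/r$ with $r\to_p\rho$ and $K_n\to_p-(1-\rho\gamma)(1-2\rho\gamma)/(\rho\gamma)^2$. This includes the tail index estimator of Beirlant *et al.* (2009). There, $r=\tilde\rho_n/H$ and $K_n=-(1-\tilde\rho_n)(1-2\tilde\rho_n)/\tilde\rho_n^2$ for a consistent estimator $\tilde\rho_n$ of $\rho\gamma$.

## A APPENDIX

Throughout, $s=-\rho\gamma>0$ and $b=c\gamma/\rho$, and $Z$ is an exponential random variable with mean $\gamma$. Besides the law of large numbers and the central limit theorem for independent, identically distributed variables, we use two classical facts.

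*Uniform convergence* (Bingham *et al.*, 1987, Theorem 1.5.2). If a positive measurable function $A$ satisfies (2.2) with $\rho<0$, then the convergence is uniform in $x\ge x_0$, for each $x_0>0$.

*Order statistics* (Rényi, 1953). The vector $(X_{n-k,n},\dots,X_{n,n})$ is distributed as the increasing rearrangement of $U(T),U(TY_1),\dots,U(TY_k)$. Here $T,Y_1,\dots,Y_k$ are independent, $\Pr[Y_j>y]=1/y$ for $y\ge1$, and $1/T$ has the Beta$(k+1,n-k)$ distribution. By Chebyshev's inequality applied to $1/T$, we have $kT/n\to_p1$ when $k\to\infty$.

### A.1 The Log-Excesses

**Lemma A.1.** *Under the conditions of Theorem 3.1, the excesses can be represented, in distribution and up to their order, as*

$$
\log E_j=Z_j+\frac{R_j}{\sqrt k},\qquad \max_{j\le k}\bigl|R_j-\lambda b(e^{\rho Z_j}-1)\bigr|\to_p0,
$$

*where $Z_1,\dots,Z_k$ are independent copies of $Z$. In particular, $\max_j|R_j|=O_p(1)$.*

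*Proof.* Put $f(u)=\log u+\gamma\log\bar F(u)$. On the logarithmic scale, (2.1) becomes

$$
f(ux)-f(u)=\{b(x^\rho-1)+o(1)\}A(u),\qquad x\ge1.
$$

Hence $f(2ux)-f(ux)$ equals both $\{b(2^\rho-1)+o(1)\}A(ux)$ and $\{bx^\rho(2^\rho-1)+o(1)\}A(u)$. If $c\ne0$, this proves (2.2) for $x\ge1$, and so for all $x>0$. If $c=0$, then (2.2) is assumed.

It follows that $g=f-bA$ satisfies $g(ux)-g(u)=o(A(u))$ for each $x\ge1$. Fix $q\in(2^\rho,1)$. For large $u$ we have $A(2^iu)\le q^iA(u)$ for all $i\ge0$, and therefore

$$
\sum_{i\ge0}\bigl|g(2^{i+1}u)-g(2^iu)\bigr|=o(A(u)).
$$

Thus $C=\lim_i g(2^iu)$ exists and lies within $o(A(u))$ of $g(u)$. It does not depend on $u$, because $g(2^iux)-g(2^iu)\to0$. In other words,

$$
f(u)=C+\{b+o(1)\}A(u). \tag{A.1}
$$

If $c\ne0$, we may replace $A$ for large $u$ by the asymptotically equivalent function $(f-C)/b$. So $A$ can be taken measurable in all cases, and uniform convergence applies. In particular, $A(v)/A(u)\to1$ uniformly in $v\in[u-1,u]$, so that (A.1) also holds with $f(u-)$ on the left.

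Since $\bar F(U(y))\le1/y\le\bar F(U(y)-)$, the number $\log U(y)-\gamma\log y$ lies between $f(U(y))$ and $f(U(y)-)$. With $B=A\circ U$, we obtain

$$
\log U(y)=C+\gamma\log y+\{b+o(1)\}B(y),\qquad y\to\infty. \tag{A.2}
$$

As $t\to\infty$, this gives $U(ty)/U(t)=y^\gamma\{1+o(1)\}$ and hence $B(ty)/B(t)\to y^{\rho\gamma}$, both uniformly in $y\ge1/2$. Consequently $\sqrt kB(T)\to_p\lambda$ and, by (A.2) again,

$$
\log\frac{U(ty)}{U(t)}=\gamma\log y+\{b(y^{\rho\gamma}-1)+o(1)\}B(t)
$$

uniformly in $y\ge1$. Take $t=T$, $y=Y_j$ and $Z_j=\gamma\log Y_j$. $\square$

### A.2 Proof of Theorem 3.1

All integrals are over $[0,\infty)$. Define

$$
\Delta_n(z)=\frac1k\sum_{j=1}^k\mathbf 1(\log E_j>z)-e^{-z/\gamma}.
$$

By Fubini's theorem, every function $\varphi$ with a bounded continuous derivative on $[0,\infty)$ satisfies

$$
\frac1k\sum_{j=1}^k\varphi(\log E_j)-\mathrm E\varphi(Z)=\int\varphi'\Delta_n. \tag{A.3}
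$$

Lemma A.1 will be used only for statements about the distribution of $\Delta_n$, so the representation need not include $\hat\rho_n$.

**Step 1: the size of $\Delta_n$.** Replacing each $\log E_j$ by $Z_j$ changes $\Delta_n$ by at most $k^{-1/2}\max_j|R_j|$ in $L^1$ norm. After this replacement, its value at $z$ has mean zero and variance at most $e^{-z/\gamma}/k$, so its expected $L^1$ norm is at most $2\gamma/\sqrt k$. Hence

$$
\int|\Delta_n|=O_p(k^{-1/2}). \tag{A.4}
$$

**Step 2: an exact formula for the error.** Write $r=\hat\rho_n$. Identity (A.3) holds for all $\varphi$ simultaneously, so it gives

$$
H-\gamma=\int\Delta_n,\qquad \overline E(r)-\frac1{1-r\gamma}=r\int e^{rz}\Delta_n(z)\,\mathrm dz, \tag{A.5}
$$

and likewise with $2r$ in place of $r$. Insert (A.5) into

$$
S(r)=(1-r\gamma)\Bigl\{\overline E(r)-\frac1{1-r\gamma}\Bigr\}-r\overline E(r)(H-\gamma).
$$

With $K_n=r\{1-\overline E(r)\}/D(r)$, definition (3.1) becomes

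$$
\hat\gamma^{EP}_{k,n}(r)-\gamma=\int w_n\Delta_n,\qquad w_n(z)=1+K_n\bigl\{(1-r\gamma)e^{rz}-\overline E(r)\bigr\}. \tag{A.6}
$$

We now find the limit of $w_n$. By (A.4) and (A.5), we have $H\to_p\gamma$, $\overline E(r)\to_p1/(1+s)$ and $\overline E(2r)\to_p1/(1+2s)$. So $S(r)$ and $S(2r)$ tend to zero in probability, and regrouping (3.2) gives

$$
\frac{D(r)}r=\frac{2S(r)-S(2r)}r+\overline E(r)\{1-\overline E(r)\}+rH\overline E(2r)
\;\to_p\;\frac s{(1+s)^2}-\frac s{1+2s}.
$$

This limit equals $-s^3/\{(1+s)^2(1+2s)\}\ne0$, whence $K_n\to_p-(1+s)(1+2s)/s^2$. By the mean value theorem, $|e^{rz}-e^{\rho z}|\le|r-\rho|/\min(|r|,|\rho|)$ for all $z\ge0$. Therefore $\sup_{z\ge0}|w_n(z)-w(z)|\to_p0$, where

$$
w(z)=\kappa^2\{1-(1+2s)e^{\rho z}\},\qquad \kappa=\frac{1+s}s.
$$

Combining this with (A.4) and (A.6), we conclude that

$$
\sqrt k\,\bigl(\hat\gamma^{EP}_{k,n}(r)-\gamma\bigr)=\sqrt k\int w\Delta_n+o_p(1). \tag{A.7}
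$$

**Step 3: the central limit theorem.** The function $\psi(z)=\kappa^2\{z-(1+2s)e^{\rho z}/\rho\}$ has derivative $w$, and both $w$ and $w'$ are bounded on $[0,\infty)$. By (A.3), Lemma A.1 and Taylor's formula,

$$
\sqrt k\int w\Delta_n=\frac1{\sqrt k}\sum_{j=1}^k\{\psi(Z_j)-\mathrm E\psi(Z)\}+\frac1k\sum_{j=1}^kw(Z_j)R_j+O_p(k^{-1/2}). \tag{A.8}
$$

Put $V=e^{\rho Z}$, so that $\mathrm EV=1/(1+s)$, $\mathrm EV^2=1/(1+2s)$ and $\mathrm E(ZV)=\gamma/(1+s)^2$. By Lemma A.1 and the law of large numbers, the second term on the right of (A.8) converges in probability to

$$
\lambda b\kappa^2\,\mathrm E\bigl[\{1-(1+2s)V\}(V-1)\bigr]=\lambda b\kappa^2\Bigl(\frac{2+2s}{1+s}-1-\frac{1+2s}{1+2s}\Bigr)=0.
$$

The first term converges in distribution to $N(0,\operatorname{var}\psi(Z))$. The same three moments give

$$
\operatorname{cov}(Z,V/\rho)=(1+2s)\operatorname{var}(V/\rho)=\frac{\gamma^2}{(1+s)^2},
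$$

and therefore

$$
\operatorname{var}\psi(Z)=\kappa^4\gamma^2\Bigl\{1-\frac{1+2s}{(1+s)^2}\Bigr\}=\kappa^2\gamma^2=\frac{(1-\rho\gamma)^2}{\rho^2}.
$$

In view of (A.7), the theorem follows. $\square$

### A.3 The Score Equations and the Misprint

In our notation, the linearized score equation (A.4) of BJS is

$$
\hat\delta\,\bigl[1-2(1-r\hat\gamma)\overline E(r)+\{1-\hat\gamma r(2+r)\}\overline E(2r)\bigr]=1-(1-r\hat\gamma)\overline E(r).
$$

The same equation appears in Section 3 of Beirlant *et al.* (2009). Following BJS, substitute $\hat\gamma=H+\hat\delta\{1-\overline E(r)\}$ and discard the terms in $\hat\delta^2$. The result is $\hat\delta D(r)=S(r)$, with $D$ as in (3.2).

The denominator printed in their equation (3.3) is instead $D(r)+Hr(2+r)\overline E(2r)$. To see the effect, take $\bar F(x)=1/(1+x)$ for $x\ge0$, so that $\gamma=1$, $\rho=-1$, $c=1$ and $A(u)=1/u$. The printed denominator tends to $-1/4$, whereas $D(\rho)\to_p1/12$. With the printed denominator, Step 2 gives $K_n\to_p2$ and limiting weight $4e^{-z}$. Step 3 then gives the limit $N(2\lambda/3,\,4/3)$ instead of $N(0,4)$.

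### A.4 Irregular Rate Functions when $c=0$

Let $t_m=2^{3^m}$ for $m\ge1$, and define $F$ through

$$
\log U(y)=\log y+\sum_{m:\,t_m<y}1/t_m.
$$

The support of $F$ has gaps $(U(t_m),u_m)$, where $u_m=U(t_m+)$. The function $\log u+\log\bar F(u)$ increases by $1/t_m$ across the $m$th gap and is constant between gaps. Its total increase beyond $u_{m-1}$ is thus at most $2/t_m$. So (2.1) holds with $\gamma=1$, $c=0$, any $\rho<0$, and the nonincreasing function $A$ that equals $t_m^{-1/2}$ on $[u_{m-1},u_m)$.

Take $k=t_m^2$ when $n=t_m^3+1$, and $k=\lceil\log n\rceil$ otherwise. In the first case $\sqrt kA(U(n/k))=t_m^{-1/2}$, and in the second it is at most $k/\sqrt n$ for large $n$. The conditions on $k$ therefore hold with $\lambda=0$.

Along $n=t_m^3+1$ we have $T/t_m\to_p1$. Also $\Pr[T\le t_m]\to1/2$, since this is the probability that a binomial$(n,1/t_m)$ variable is at most $k$. With $Z_j=\log Y_j$, the representation of the order statistics gives $\log E_j=Z_j+R_j/\sqrt k$, where now

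$$
R_j=\mathbf 1(T\le t_m<TY_j)+o_p(1)
$$

uniformly in $j$. The derivations of (A.7) and (A.8) used only $\max_j|R_j|=O_p(1)$, so both remain valid. The fraction of indices $j$ with $Y_j\le t_m/T$ tends to zero in probability, and $\mathrm Ew(Z)=-\kappa$. Hence the second term on the right of (A.8) is $-\kappa\mathbf 1(T\le t_m)+o_p(1)$. As $T$ is independent of the $Z_j$, the limit along this subsequence is the equal mixture of $N(0,\kappa^2)$ and $N(-\kappa,\kappa^2)$, and the conclusion of the theorem fails.
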